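\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\vol}{\operatorname{vol}}

\title{How the Dimension Reduces the Gradient Penalty\\ in Surrogate-Based Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate model can be uniformly close to a quantity of interest and still induce a very different probability density function (PDF). Known convergence rates for the PDF of a surrogate therefore rely on its derivatives, and are slower than the rate of the surrogate itself. We show that this penalty is largely a low-dimensional effect.

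First, let the input $\alpha\in\R^d$ have a bounded and sufficiently decaying density, and let $f$ and its surrogate $g$ be arbitrary square-integrable functions. For $d\ge4$, the $L^2$ distance between the PDFs of $f+\theta\cdot\alpha$ and $g+\theta\cdot\alpha$, averaged over $\theta$ in a ball, is at most a constant times the root-mean-square error of $g$. No smoothness or monotonicity is needed. For bounded $f$ the same holds in $L^1$. For bounded $f$, $d\ge2$, $0<\gamma<1$, and surrogates with geometrically decaying errors $\eps_j$, the values of $\theta$ at which the $L^1$ error is not $o(\eps_j^\gamma)$ form a set of Hausdorff dimension at most $\min\{d,1+2\gamma\}$. This bound is attained.

Second, we determine the penalty without averaging. Let $\alpha$ have a $C^1$ density on $[0,1]^d$, $d\ge3$. Let $f$ have continuous mixed derivatives of order $r\ge2$ and satisfy a non-degeneracy condition, which holds on an open dense set and allows critical points. Then a sparse grid with $N$ points yields the PDF with $L^1$ error $O(N^{-r+1/d})$, with no logarithmic factor, and no deterministic algorithm has a better worst-case rate. This answers a question of Ditkowski, Fibich, and Sagiv.
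\end{abstract}

\section{Introduction}

When the parameters $\alpha$ of a model are random, so is its output $f(\alpha)$. A basic task of uncertainty quantification (UQ) is to compute the probability density function (PDF) of this output. Each evaluation of $f$ may require the solution of a differential equation. One therefore usually builds a cheap surrogate $g$ from $N$ evaluations, and reports the PDF of $g(\alpha)$.

Ditkowski, Fibich, and Sagiv \cite{DFS} asked when this practice is justified. They observed that mean-square accuracy, which is enough for the mean and the variance, is not enough for the PDF. For example, on the unit interval the PDFs of $f(\alpha)=\alpha$ and $g(\alpha)=\alpha+\eps\sin(\alpha/2\eps)$ stay a fixed distance apart as $\eps\to0$. They then showed that the PDFs converge if the gradient of $f$ is approximated as well and never vanishes. For splines of degree $m$ in $d$ dimensions this gives the rate $N^{-m/d}$, whereas the spline itself converges as $N^{-(m+1)/d}$. We call this loss of one derivative the \emph{gradient penalty}. Three questions were left open in \cite{DFS}: whether sparse grids can be adapted to density estimation, what happens for non-monotone $f$, and what happens for unbounded inputs.

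Must the penalty be paid when there are several random parameters? In one dimension, the value of a PDF is determined by the slope at a few points. In higher dimensions it is an integral over a level set. An oscillating error is then harmful only if it oscillates in step along much of that set. We quantify this in two ways.

The first result concerns \emph{every surrogate and almost every quantity of interest}. We vary only the linear part of $f$, i.e., we consider $f+\theta\cdot\alpha$. The error of any standard linear surrogate does not depend on $\theta$. Let $\eps$ be its root-mean-square size, and let the input density be bounded and decay sufficiently fast. We prove that the $L^2$ error of the PDF, averaged over $\theta$ in a ball, is at most a constant times
\[
\eps^{1/2}\quad(d=2),\qquad \eps\sqrt{\log(1/\eps)}\quad(d=3),\qquad \eps\quad(d\ge4)
\]
(Theorem~\ref{thm:main}). The same bounds hold in $L^1$ if $f$ is bounded or if the error is suitably weighted. Both $f$ and $g$ may be discontinuous, and the input may be Gaussian. In this averaged sense, from dimension four on, every mean-square error bound for such a surrogate is also an error bound for its PDF. We also find the exact dimension that the exceptional set of $\theta$ can have (Corollary~\ref{cor:exc} and Theorem~\ref{thm:sharp}). In particular, if the weighted errors decay geometrically, the PDFs can fail to converge only on a set of dimension at most one, however large $d$ is.

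The second result concerns \emph{a prescribed quantity of interest}. Let $\alpha$ have a $C^1$ density on $[0,1]^d$, $d\ge3$, and let $f$ have continuous mixed derivatives of order $r\ge2$. Under a non-degeneracy condition that holds on an open dense set of such functions and allows critical points, the best worst-case $L^1$ error of a deterministic algorithm has the exact order
\[
N^{-r+1/d},
\]
and a sparse grid attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The gradient of a sparse-grid approximation is less accurate than its values by a factor of about $N$. The PDF thus loses only the $d$-th root of this factor. With cubic splines the rate is $N^{-4+1/d}$. The full-grid rate of \cite{DFS}, which requires less smoothness, is $N^{-3/d}$.

Sec.~\ref{sec:set} fixes the notation, and Sec.~\ref{sec:review} describes earlier results and the tools that we borrow. Sec.~\ref{sec:ms} contains the averaged bounds, their sharpness, and a version for random linear observables of a solution. Sec.~\ref{sec:sparse} presents the sparse-grid algorithm and its optimality. In Sec.~\ref{sec:app} we apply the averaged bounds to three common surrogates, and in Sec.~\ref{sec:final} we discuss limitations. The longer proofs are in the appendices.

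\section{Settings and goals}\label{sec:set}

Let $\alpha\in\R^d$ be a random vector with PDF $c$. For a real measurable function $f$, we denote by $\mu_f$ the law of $f(\alpha)$, and by $p_f$ its PDF when it exists. As in \cite{DFS}, the cost of a method is the number $N$ of evaluations of $f$. Sampling the surrogate and forming a fine histogram are regarded as free. Our main measure of error is the total variation norm
\begin{equation}\label{eq:tv}
D(f,g):=\sup\big\{|\E\varphi(f)-\E\varphi(g)|:\ \varphi\in C(\R),\ |\varphi|\le1\big\}.
\end{equation}
It equals $\|p_f-p_g\|_1$ if both PDFs exist. If only $p_f$ exists, it bounds the $L^1$ distance from $p_f$ to the density of the absolutely continuous part of $\mu_g$.

For $\theta\in\R^d$ we write
\[
f_\theta(\alpha):=f(\alpha)+\theta\cdot\alpha .
\]
Every linear approximation method $S$ that is exact on linear functions satisfies
\begin{equation}\label{eq:equi}
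S(f_\theta)=(Sf)_\theta .
\end{equation}
This covers splines, generalized polynomial chaos (gPC), polynomial least squares, and sparse grids. Any other method can be made to satisfy \eqref{eq:equi}: subtract the affine interpolant of $f$ at $d+1$ fixed affinely independent points, approximate the remainder, and add the interpolant back. We have two goals:
\begin{enumerate}
\item \textbf{Typical accuracy.} Bound the distance between the PDFs of $f_\theta$ and $g_\theta$, for most $\theta$, by the mean-square error of $g$ alone.
\item \textbf{Optimal guaranteed accuracy.} Find the smallest error that $N$ evaluations can guarantee when $f$ has bounded mixed derivatives.
\end{enumerate}
The letter $C$ denotes constants that may change from line to line.

\section{Review of earlier results}\label{sec:review}

\subsection{Densities of surrogate models}

The rate $N^{-m/d}$ is obtained in \cite[Theorem 5.3]{DFS} for $f\in C^{m+1}$ with $\nabla f\ne0$, and is extended there to surrogates that converge in $C^1$ and have bounded second derivatives. Inserting the standard gradient bound for sparse grids into that result would give $N^{-r+1}$, up to logarithms, and only in the absence of critical points. Sagiv \cite{SagivS} derived rates for Legendre gPC from its convergence in Sobolev norms, and treated critical points in one dimension. He also showed that the mean-square error controls the weaker Wasserstein distance \cite{SagivW}. Chae and Walker \cite{CW} pass from that distance to the $L^1$ distance, with an exponent smaller than one, when both PDFs are smooth.

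Butler, Jakeman, and Wildey \cite{BJW} proved convergence under boundedness and equicontinuity assumptions on the PDFs of the surrogates; see also \cite{BWZ}. Kernel estimators applied to a surrogate are analyzed in \cite{BFK,BJW}, with sparse grids among the examples in \cite{BJW}. In that approach the surrogate error is multiplied by a factor that grows as the bandwidth shrinks. Gilbert, Kuo, and Sloan \cite{GKS} obtain nearly first-order convergence by preintegration and quasi-Monte Carlo, for $f$ that is monotone in one variable. We are not aware of an earlier bound on the PDF error of an unsmoothed surrogate that is linear in its mean-square error, or of a sharp rate under mixed smoothness.

\subsection{Projections and sparse grids}

The law of $f_\theta$ is a projection of a measure that lives on the graph of $f$. That almost every projection of a high-dimensional measure is regular goes back to Marstrand \cite{Marstrand}. The Fourier approach and the bounds on exceptional sets are due to Kaufman \cite{Kaufman}, Falconer \cite{Falconer82}, and Peres and Schlag \cite{PS}. Lemma~\ref{lem:trace} below is a standard estimate of this theory. Our contribution is to use it for the stability of the projections when the graph is perturbed. Testing genericity along a finite-dimensional family is the idea of prevalence \cite{HSY}.

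Sparse grids are due to Smolyak \cite{Smolyak}. The removal of logarithms by adapting the index set to the error criterion comes from \cite{BG,GK}. Lemma~\ref{lem:stab} is an elementary form of the integration by parts used in Malliavin calculus, see e.g.\ \cite{BC}. Our lower bound uses the classical method of fooling functions, see \cite{Novak}.

\section{Density estimation and mean-square accuracy}\label{sec:ms}

The Fourier transform of the PDF of $f_\theta$ at the frequency $\xi$ equals the $d$-dimensional Fourier transform of $ce^{i\xi f}$ at the point $\xi\theta$. Replacing $f$ by $g$ changes $ce^{i\xi f}$ by $O(|\xi|\eps)$ in $L^2$, and the factor $|\xi|$ is the gradient penalty. As $\theta$ ranges over a ball, however, $\xi\theta$ sweeps a volume of order $|\xi|^d$. By Plancherel's theorem, the average squared error at the frequency $\xi$ is only $O(|\xi|^{2-d}\eps^2)$. This is integrable at infinity when $d>3$.

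\subsection{Accuracy on average}

We assume that
\begin{equation}\label{eq:c}
c(\alpha)\le A(1+|\alpha|)^{-2d-2}.
\end{equation}
This holds for bounded densities with bounded support, and for Gaussian and exponential inputs. We average with respect to a probability measure $\nu$ on $\{|\theta|\le R_0\}$ such that
\begin{equation}\label{eq:nu}
\nu(\mathcal B)\le B\rho^s\quad\text{for every ball $\mathcal B$ of any radius $\rho>0$.}
\end{equation}
The main example is the uniform distribution on a ball, for which $s=d$. For $0<\eps\le\frac12$, let
\[
\omega_s(\eps):=\begin{cases}\eps^{(s-1)/2},&1<s<3,\\ \eps\sqrt{\log(1/\eps)},&s=3,\\ \eps,&s>3.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:c} and \eqref{eq:nu} with $s>1$. Let $f,g$ be measurable with $\E f^2,\E g^2<\infty$, and let $0<\eps\le\frac12$. Then $f_\theta$ and $g_\theta$ have PDFs for $\nu$-almost every $\theta$, and
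\begin{equation}\label{eq:main}
\Big(\int\|p_{f_\theta}-p_{g_\theta}\|_q^2\,d\nu(\theta)\Big)^{1/2}\le C\,\omega_s(\eps)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $q=2$ and $\E|f-g|^2\le\eps^2$;
\item $q=\infty$, $s>4$, and $\E|f-g|^2\le\eps^2$;
\item $q=1$ and $\E\big[(1+f^2)|f-g|^2\big]\le\eps^2$.
\end{enumerate}
The constant depends only on $d,A,B,s$, and in the third case also on $R_0$ and $\E f^2$. The same holds if $f$ and $g$ depend on a further random element $\zeta$, provided that \eqref{eq:c} holds for the conditional PDF of $\alpha$ given $\zeta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By the last statement, it is enough to vary the linear coefficients of four parameters. The constant then does not depend on the number of remaining parameters, which may be infinite. The order $\eps$ cannot be improved, as the translation $g=f+\eps$ shows.

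\subsection{Size of the exceptional set}

Because $\nu$ may be singular, Theorem~\ref{thm:main} says much more than that the exceptions have measure zero. Below, ``dimension'' of a set means Hausdorff dimension.

\begin{corollary}\label{cor:exc}
Let $d\ge2$, assume \eqref{eq:c}, and let $\E f^2<\infty$. Suppose that $\E[(1+f^2)|f-g_j|^2]\le\eps_j^2$, where $0<\eps_j\le C\lambda^j$ for some $0<\lambda<1$. Put $D_j(\theta):=D(f_\theta,(g_j)_\theta)$. Then, as $j\to\infty$:
\begin{enumerate}
\item $D_j(\theta)=O(j\,\omega_d(\eps_j))$ for Lebesgue-almost every $\theta\in\R^d$.
\item $D_j(\theta)=O(j\,\eps_j)$ outside a set of dimension at most $3$.
\item For $0<\gamma<1$, $D_j(\theta)=o(\eps_j^\gamma)$ outside a set of dimension at most $1+2\gamma$.
\item $D_j(\theta)\to0$ outside a set of dimension at most $1$.
\end{enumerate}
The implied constants may depend on $\theta$.
\end{corollary}
\begin{proof}
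See Appendix~\ref{app:exc}.
\end{proof}

The value $1+2\gamma$ is exact, even for linear quantities of interest and uniformly small errors.

\begin{theorem}\label{thm:sharp}
Let $\alpha$ be uniform on $[0,1]^d$, let $f=0$, and let $0<\gamma<1$ satisfy $1+2\gamma\le d$. There are numbers $0<\eps_j\le2^{-j}$, functions $g_j$ with $\|g_j\|_\infty\le\eps_j$, a constant $c_0>0$, and a set $\Theta\subset\R^d$ of dimension $1+2\gamma$, such that
\[
D_j(\theta)\ge c_0\,\eps_j^\gamma\qquad\text{for all }\theta\in\Theta\text{ and all }j .
\]
If $d=2$ and $\gamma=\frac12$, then $\Theta$ has nonempty interior.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In particular, the square root in $\omega_2$ is necessary. Three is thus the smallest dimension in which the PDF always inherits the exponent of the mean-square error for almost every $\theta$.

\subsection{Linear observables of the solution}

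The algorithms of \cite{DFS} first approximate the whole solution, and only then apply the quantity of interest. This suggests a second meaning of ``typical''. Let $U\in\R^n$ be the discretized random solution, let $V$ be its surrogate, and consider the observable $w\cdot U$ with random weights $w$. Now $V$ could take only finitely many values, so we must either smooth its law or exclude this possibility.

\begin{theorem}\label{thm:obs}
Let $U,V$ be random vectors in $\R^n$ with $\E|U-V|^2\le\eps^2$, $0<\eps\le1$, and suppose that
\begin{equation}\label{eq:ball}
\Prob(|U-x|\le\rho)\le B\rho^4,\qquad x\in\R^n,\ \rho>0 .
\end{equation}
Let $G_b$ be the centered Gaussian density with standard deviation $b=\eps^{2/3}$, and let $\E_w$ denote averaging over $w\sim\mathcal N(0,I_n)$. Then
\[
\E_w\|p_{w\cdot U}-G_b*\mu_{w\cdot V}\|_2^2\le C\eps^2,
\]
where $C$ depends only on $B$, and not on $n$. If $V$ also satisfies \eqref{eq:ball}, the same bound holds with $p_{w\cdot V}$ in place of $G_b*\mu_{w\cdot V}$.
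\end{theorem}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

Condition \eqref{eq:ball} says that the solution has at least four random degrees of freedom. For example, it holds if $U=U(\alpha,\zeta)$, where $\alpha\in\R^4$ has a bounded PDF and is independent of $\zeta$, and $|U(\alpha,\zeta)-U(\alpha',\zeta)|\ge\kappa|\alpha-\alpha'|$ for some $\kappa>0$.

\section{Density estimation and sparse grids}\label{sec:sparse}

The results of Sec.~\ref{sec:ms} say nothing about one prescribed $f$, which we now consider. In this section $\alpha\in\Omega=[0,1]^d$, $c\in C^1(\Omega)$, and $r\ge2$ is an integer. Let $C^r_\mix$ be the space of functions on $\Omega$ whose derivatives $\partial^\beta f$ are continuous for all $\beta\in\{0,\dots,r\}^d$, with the norm $\|f\|_\mix=\max_\beta\|\partial^\beta f\|_\infty$.

Parameters on which $f$ does not depend cannot help. We therefore fix a set $J\subseteq\{1,\dots,d\}$ of $k$ \emph{active} parameters, and let $\mathcal F_J(M,K)$ be the class of all $f$ with $\|f\|_\mix\le M$ and
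\begin{equation}\label{eq:H}
\vol\{\alpha\in\Omega:\ |\partial_if|\le t_i,\ |\partial_jf|\le t_j\}\le Kt_it_j\qquad\text{for all distinct }i,j\in J\text{ and all }t_i,t_j>0 .
\end{equation}
For $k\ge2$ this implies that $\nabla f\ne0$ almost everywhere, and so $p_f$ exists. Condition \eqref{eq:H} holds if $\partial_jf$ never vanishes for $j\in J$. It also holds for non-monotone functions such as $|\alpha-\alpha_0|^2$. In fact, generically all the parameters are active.

\begin{lemma}\label{lem:generic}
Let $J=\{1,\dots,d\}$. The functions that have a neighborhood contained in $\mathcal F_J(M,K)$, for some $M$ and $K$, form an open dense subset of $C^r_\mix$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Let $P_l$, $l\ge0$, be linear operators that build a function $P_lv\in C^2[0,1]$ from the values of $v$ at no more than $C2^l$ fixed points, are exact on affine functions, and satisfy
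\begin{equation}\label{eq:1d}
\|(v-P_lv)^{(i)}\|_\infty\le C\,2^{-(r-i)l}\|v\|_{C^r},\qquad i=0,1,2 .
\end{equation}
For $r=4$ one can take not-a-knot cubic splines on uniform grids \cite{Beatson}. For any $r$, one can take Lagrange interpolants of degree $r-1$ on overlapping intervals of length about $2^{-l}$, and join them by a smooth partition of unity. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$. For $\ell\in\mathbb N_0^d$, let
\[
\Delta_\ell:=\Delta_{\ell_1}\otimes\cdots\otimes\Delta_{\ell_d},\qquad|\ell|:=\ell_1+\cdots+\ell_d,\qquad\sigma(\ell):=|\ell|-k\min_{j\in J}\ell_j .
\]
Thus $0\le\sigma(\ell)\le|\ell|$, and $\sigma(\ell)$ measures how far $\ell$ is from refining the active parameters equally and no others.

\begin{algorithm}[Sparse-grid density estimation]\label{alg:sparse}
Let $n\ge0$ and
\[
I_n:=\Big\{\ell\in\mathbb N_0^d:\ |\ell|+\frac{\sigma(\ell)}{10kr}\le n\Big\}.
\]
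\begin{enumerate}
\item Evaluate $f$ at the points used by the operators $\Delta_\ell$, $\ell\in I_n$.
\item Form the surrogate $S_nf:=\sum_{\ell\in I_n}\Delta_\ell f$.
\item Return the law of $(S_nf)(\alpha)$.
\end{enumerate}
\end{algorithm}

\subsection{Accuracy of Algorithm~\ref{alg:sparse}}

The next lemma shows that an error needs to be differentiated along one vector field only, which we are free to choose.

\begin{lemma}\label{lem:stab}
Let $h,e\in C^1(\Omega)$, and let $X$ be a $C^1$ vector field on $\Omega$. Then
\[
D(h,h+e)\le C\Big(\int_\Omega|1-X\cdot\nabla h|+\int_\Omega|X\cdot\nabla e|+\|e\|_\infty\int_\Omega\big(|X|+|\nabla X|\big)\Big),
\]
where $C$ depends only on $d$ and $\|c\|_{C^1}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be as in \eqref{eq:tv}, let $\Phi'=\varphi$, and let $\Psi=\Phi(h+e)-\Phi(h)$, so that $|\Psi|\le|e|$. By the chain rule,
\[
\varphi(h+e)-\varphi(h)=\big(\varphi(h+e)-\varphi(h)\big)(1-X\cdot\nabla h)-\varphi(h+e)\,X\cdot\nabla e+X\cdot\nabla\Psi .
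\]
Multiply by $c$ and integrate. The first two terms give the first two terms of the bound. By the divergence theorem, the third is at most $\|e\|_\infty\big(\int_\Omega|\operatorname{div}(cX)|+\int_{\partial\Omega}c|X|\big)$. Finally, $\int_{\partial\Omega}|X|\le C\int_\Omega(|X|+|\nabla X|)$, by integrating along the segments normal to each face.
\end{proof}

We apply the lemma to each omitted increment $\Delta_\ell f$ separately, with a field that points in the active direction in which $\ell$ is \emph{coarsest}. That level is at most $|\ell|/k$, which explains the factor $N^{1/k}$ below. Where $f$ is nearly stationary in that direction, the field turns toward the second coarsest one.

\begin{theorem}\label{thm:upper}
Let $3\le k\le d$ and $f\in\mathcal F_J(M,K)$. Algorithm~\ref{alg:sparse} uses $N\le C2^n$ evaluations of $f$, and
\[
D(f,S_nf)\le C\,2^{-(r-1/k)n}\le C'N^{-r+1/k}.
\]
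The constants depend only on $d,r,M,K,\|c\|_{C^1}$, and the operators $P_l$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}\label{rem:classical}
The classical Smolyak surrogate $\sum_{|\ell|\le n}\Delta_\ell f$ uses $O(n^{d-1}2^n)$ points and does not require knowing $J$. For every $k\ge2$ its error is $O(n^{d+1}2^{-(r-1/k)n})$, see the end of Appendix~\ref{app:upper}. It therefore attains the same rate up to logarithms.
\end{remark}

\subsection{Optimality of Algorithm~\ref{alg:sparse}}

A \emph{deterministic algorithm} evaluates $f$ at no more than $N$ points, each of which may depend on the previous values. It then returns a measure that depends only on these values, and its error is the total variation norm of the difference from $\mu_f$. It need not use a surrogate.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d$, and let $f_0\in C^r_\mix$ depend only on the parameters in $J$. There is $c_0>0$ such that, for all $0<\tau\le1$, all $N\ge1$, and every deterministic algorithm, the error is at least
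\[
c_0\,\tau\,N^{-r+1/k}
\]
for some $f$ with $\|f-f_0\|_\mix\le\tau$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:minimax}
If $3\le k\le d$, $M\ge k+1$, and $K\ge4$, then the smallest worst-case error of a deterministic algorithm on $\mathcal F_J(M,K)$ has the exact order $N^{-r+1/k}$. If $d\ge3$, then for every $f_0$ in an open dense subset of $C^r_\mix$, the exact order on each sufficiently small ball around $f_0$ is $N^{-r+1/d}$.
\end{corollary}
\begin{proof}
The class $\mathcal F_J(M,K)$ contains the ball of radius $\frac12$ around $\sum_{j\in J}\alpha_j$, because $\partial_jf\ge\frac12$ on this ball for $j\in J$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second claim, take $J=\{1,\dots,d\}$ and use Lemma~\ref{lem:generic}.
\end{proof}

\section{Applications}\label{sec:app}

By \eqref{eq:equi}, known approximation bounds can be inserted directly into the results of Sec.~\ref{sec:ms}.

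\paragraph{Tensor-product splines.} Let $\alpha$ have a bounded PDF on $[0,1]^d$, $d\ge3$, and let $f\in C^{m+1}$. The splines of degree $m$ used in \cite{DFS} have a uniform error $O(h^{m+1})$ at the grid spacing $h$. By Corollary~\ref{cor:exc}, along $h=2^{-j}$ they yield the PDF of $f_\theta$ with $L^1$ error
\[
O\big(h^{m+1}|\log h|^{3/2}\big)\qquad\text{for almost every }\theta .
\]
This is almost a full order better than the bound $O(h^m)$ of \cite{DFS}, and it needs no assumption on $\nabla f$.

\paragraph{Classical sparse grids.} With the same input and any $f\in C^r_\mix$, the Smolyak surrogate has a uniform error $O(n^{d-1}2^{-rn})$, by \eqref{eq:inc} below. For almost every $\theta$, the $L^1$ error of the PDF is therefore $O(n^{d+1/2}2^{-rn})$, which is $N^{-r}$ up to logarithms. The worst-case factor $N^{1/d}$ is thus absent for almost every linear term.

\paragraph{Hermite chaos.} Let $\alpha$ be a standard Gaussian vector, let $f$ be any square-integrable function, and let $g_n$ be its Hermite expansion truncated at degree $n\ge1$. Changing $\theta$ changes only the first-order coefficients. By Theorem~\ref{thm:main}, for $d\ge2$ the PDFs converge in $L^2$, in mean square over these coefficients in a ball. For $d\ge4$ they converge at the rate of the expansion itself, and for $d\ge5$ this holds for the uniform norm of the PDFs as well.

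\section{Discussion}\label{sec:final}

The gradient penalty identified in \cite{DFS} weakens with the dimension in the following senses:
\begin{enumerate}
\item On average over the linear term, it reduces to at most a logarithm for $d=3$ and disappears for $d\ge4$. This holds for non-smooth and non-monotone quantities of interest, and for unbounded inputs that satisfy \eqref{eq:c}.
\item For a prescribed function of mixed smoothness with $k\ge3$ active parameters, the optimal deterministic error exceeds $N^{-r}$ by exactly a factor of order $N^{1/k}$.
\end{enumerate}
Neither statement requires any smoothing of the surrogate's PDF.

These results have limits. Theorem~\ref{thm:main} cannot certify a given $\theta$, and its constant grows when the averaging ball shrinks. The constants in Theorem~\ref{thm:upper} grow rapidly with $d$, and we have not tested numerically how large $N$ must be before the asymptotic rate is seen. Theorem~\ref{thm:lower} does not cover randomized algorithms. Finally, we do not know whether the logarithm in $\omega_3$ is needed for the $L^1$ error, or what the optimal sparse-grid rate is for a prescribed $f$ with unbounded inputs.

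\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $W_s(\xi):=\min\{1,|\xi|^{-s}\}$.

\begin{lemma}\label{lem:trace}
Let $Z$ be a complex square-integrable function of $(\alpha,\zeta)$, and let $a$ be one of the functions $1,\alpha_1,\dots,\alpha_d$. Then for every $\xi\in\R$,
\[
\int\big|\E[Za\,e^{i\xi\theta\cdot\alpha}]\big|^2\,d\nu(\theta)\le C\,W_s(\xi)\,\E|Z|^2 .
\]
\end{lemma}
\begin{proof}
By conditioning and Jensen's inequality, we may assume that $\zeta$ is fixed. Let $F(\eta)=\int Za\,c\,e^{i\eta\cdot\alpha}\,d\alpha$. By Plancherel's theorem and \eqref{eq:c},
\[
\|F\|_{H^d(\R^d)}^2\le C\int(1+|\alpha|)^{2d+2}|Z|^2c^2\,d\alpha\le CA\,\E|Z|^2 .
\]
Partition $\R^d$ into unit cubes $Q$. The Sobolev embedding gives $\sup_Q|F|^2\le C\|F\|^2_{H^d(Q)}$, and \eqref{eq:nu} gives $\nu\{\theta:\xi\theta\in Q\}\le CW_s(\xi)$. Summing over the cubes, we get $\int|F(\xi\theta)|^2d\nu\le CW_s(\xi)\|F\|^2_{H^d(\R^d)}$.
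\end{proof}

Since $s>1$, the function $W_s$ is integrable. Take $Z=e^{i\xi f}$ and $a=1$, and integrate in $\xi$. It follows that the characteristic function of $f_\theta$ is in $L^2(\R)$ for $\nu$-almost every $\theta$, and so $f_\theta$ has a PDF. The same applies to $g_\theta$. The Fourier transform of $p_{f_\theta}-p_{g_\theta}$ is
\[
\chi_\theta(\xi)=\E[Z_0e^{i\xi\theta\cdot\alpha}],\qquad Z_0:=e^{i\xi f}-e^{i\xi g}.
\]
Because $|Z_0|\le\min\{2,|\xi||f-g|\}$, Lemma~\ref{lem:trace} yields
\begin{equation}\label{eq:freq}
\int|\chi_\theta(\xi)|^2\,d\nu(\theta)\le C\,W_s(\xi)\min\{1,\xi^2\eps^2\}.
\end{equation}
Splitting the integral at $|\xi|=1$ and at $|\xi|=1/\eps$, we find that
\begin{equation}\label{eq:int}
\int_\R W_s(\xi)\min\{1,\xi^2\eps^2\}\,d\xi\le C\Big(\eps^2+\eps^2\int_1^{1/\eps}\xi^{2-s}d\xi+\eps^{s-1}\Big)\le C\omega_s(\eps)^2 .
\end{equation}
The case $q=2$ now follows from Plancherel's theorem.

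For $q=\infty$, use $\|p_{f_\theta}-p_{g_\theta}\|_\infty\le\|\chi_\theta\|_1$. By Minkowski's integral inequality and \eqref{eq:freq}, the left-hand side of \eqref{eq:main} is at most $C\eps\int|\xi|W_s(\xi)^{1/2}d\xi$. This integral is finite for $s>4$.

For $q=1$, note that $f_\theta$ and $g_\theta$ are integrable. Hence $\chi_\theta$ is continuously differentiable, and
\[
-i\chi_\theta'(\xi)=\E[Z_1e^{i\xi\theta\cdot\alpha}]+\sum_{j=1}^d\theta_j\,\E[Z_0\alpha_je^{i\xi\theta\cdot\alpha}],\qquad Z_1:=fZ_0+(f-g)e^{i\xi g}.
\]
By the weighted assumption, $\E|Z_0|^2+\E|Z_1|^2\le C\min\{1,\xi^2\eps^2\}+2\eps^2$. Lemma~\ref{lem:trace} and \eqref{eq:int} then give $\int\|\chi'_\theta\|_2^2\,d\nu\le C\omega_s(\eps)^2$. Finally, by the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|p_{f_\theta}-p_{g_\theta}\|_1^2\le\pi\int(1+y^2)|p_{f_\theta}-p_{g_\theta}|^2dy=\tfrac12\big(\|\chi_\theta\|_2^2+\|\chi_\theta'\|_2^2\big).
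\]
Integrating with respect to $\nu$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor:exc}}\label{app:exc}

We may discard the finitely many $j$ with $\eps_j>\frac12$. By \eqref{eq:tv}, each $D_j$ is a supremum of continuous functions of $\theta$, and so all the exceptional sets are Borel. Let $\nu$ be a compactly supported probability measure that satisfies \eqref{eq:nu} with $s>1$, and let $t_j>0$ satisfy $\sum_j\omega_s(\eps_j)^2/t_j^2<\infty$. By Theorem~\ref{thm:main}, $\int\sum_jD_j^2/t_j^2\,d\nu<\infty$. Therefore
\begin{equation}\label{eq:bc}
D_j(\theta)=o(t_j)\qquad\text{for $\nu$-almost every }\theta .
\end{equation}
Item 1 follows by taking $\nu$ uniform on an arbitrary ball, $s=d$, and $t_j=j\omega_d(\eps_j)$.

By Frostman's lemma \cite[Theorem 8.8]{Mattila}, a Borel set of dimension larger than $s$ carries a compactly supported probability measure that satisfies \eqref{eq:nu}. If the exceptional set of item 2 had dimension larger than $3$, it would carry such a measure with $s>3$. This contradicts \eqref{eq:bc} with $t_j=j\eps_j$. For item 3, argue in the same way with $1+2\gamma<s<3$ and $t_j=\eps_j^\gamma$, using $\sum_j\eps_j^{s-1-2\gamma}<\infty$. Item 4 follows from item 3 as $\gamma\to0$. \qed

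\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The error that we construct is a chirp, which oscillates in step with many linear functions at once. Let $\tau=2\gamma/(d-1)\in(0,1]$. For a large integer $Q$, put
\[
R=\lfloor Q^{1/\tau-1}\rfloor,\qquad H=QR,\qquad\eps=\frac1{2\pi H},
\]
so that $\frac12Q^{1/\tau}\le H\le Q^{1/\tau}$. With $\{\cdot\}$ denoting the fractional part, let
\[
\psi(u)=\frac Q2\{Ru\}^2,\qquad g(\alpha)=\eps\cos2\pi\Big(H\alpha_d+\sum_{p<d}\psi(\alpha_p)\Big),
\]
and let $F_Q$ be the set of $x\in[\frac14,\frac34]$ that lie within $\frac12Q^{-1/\tau}$ of a multiple of $1/Q$.

Consider $\theta=t(x_1,\dots,x_{d-1},1)$ with $t\in[1,2]$ and $x_p\in F_Q$, and take $\xi=2\pi H/t$. Since $H$ is a positive integer, integration in $\alpha_d$ shows that $\E e^{i\xi\theta\cdot\alpha}=0$. For $g_\theta$, we have $\xi\eps=1/t$, and we use the identity
\[
\int_0^1e^{2\pi iHu}e^{(i/t)\cos2\pi(Hu+z)}\,du=iJ_1(1/t)\,e^{-2\pi iz},\qquad z\in\R,
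\]
where $J_1$ is the Bessel function, which exceeds $\frac15$ on $[\frac12,1]$. It follows that
\[
D(f_\theta,g_\theta)\ge|\E e^{i\xi g_\theta}|\ge\frac15\prod_{p<d}|I(x_p)|,\qquad I(x):=\int_0^1e^{2\pi i(Hxu-\psi(u))}\,du .
\]
Substituting $u=(b+v)/R$, with $b$ an integer and $0\le v<1$, gives
\[
I(x)=\Big(\frac1R\sum_{b=0}^{R-1}e^{2\pi iQxb}\Big)\int_0^1e^{2\pi iQ(xv-v^2/2)}\,dv .
\]
For $x\in F_Q$, the number $Qx$ is within $1/(2R)$ of an integer, and so the first factor has modulus at least $2/\pi$. The second factor has modulus
\[
Q^{-1/2}\Big|\int_{-x\sqrt Q}^{(1-x)\sqrt Q}e^{-i\pi z^2}dz\Big|.
\]
The modulus of this Fresnel integral tends to $1$ as $Q\to\infty$, uniformly for $x\in[\frac14,\frac34]$. Hence, for all large $Q$,
\[
D(f_\theta,g_\theta)\ge c_1Q^{-(d-1)/2}=c_1(Q^{1/\tau})^{-\gamma}\ge c_0\eps^\gamma,
\]
where $c_0,c_1>0$ depend only on $d$ and $\gamma$.

Choose a rapidly increasing sequence $Q_j$, let $g_j$ and $\eps_j$ be as above, and let $F=\bigcap_jF_{Q_j}$. If $\tau=1$, then $F=[\frac14,\frac34]$. If $\tau<1$, the $j$-th set consists of intervals of length $Q_j^{-1/\tau}$ at spacing $1/Q_j$. Such an intersection has dimension $\tau$ when $Q_j$ increases fast enough \cite[Example 4.7]{FalconerBook}. The lower bound holds for all $j$ on
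\[
\Theta=\{t(x,1):\ t\in[1,2],\ x\in F^{d-1}\},
\]
which is a bi-Lipschitz image of $[1,2]\times F^{d-1}$. The dimension of a product is at least the sum of the dimensions \cite[Chapter 7]{FalconerBook}, and so $\dim\Theta\ge1+(d-1)\tau=1+2\gamma$. The reverse inequality is item 3 of Corollary~\ref{cor:exc}. \qed

\section{Proof of Theorem~\ref{thm:obs}}\label{app:obs}

Fix $\xi\ne0$ and let $\mathcal K(z)=e^{-\xi^2|z|^2/2}$. For a finite signed measure $\eta$ on $\R^n$, define a seminorm by
\[
[\eta]^2:=\E_w\Big|\int e^{i\xi w\cdot x}d\eta(x)\Big|^2=\iint\mathcal K(x-x')\,d\eta(x)\,d\eta(x').
\]
This is the Gaussian maximum mean discrepancy of \cite{Gretton}. Let $Y=U-V$, and let primes denote an independent copy. For an event $\mathcal E$, write $\mu_U^{\mathcal E}=\Prob(\{U\in\cdot\}\cap\mathcal E)$, and similarly for $V$. Integrating \eqref{eq:ball} gives
\begin{equation}\label{eq:gauss}
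\sup_x\E\,e^{-|U-x|^2/\rho^2}\le C\min\{1,\rho^4\},\qquad\text{and so}\qquad[\mu_U^{\mathcal E}]^2\le C\,\Prob(\mathcal E)\,W_4(\xi).
\end{equation}
In particular $[\mu_U]^2$ is integrable in $\xi$, and so $p_{w\cdot U}$ exists for almost every $w$.

\emph{Small errors.} Let $\mathcal E=\{|\xi||Y|\le1\}$. Then $[\mu_U^{\mathcal E}-\mu_V^{\mathcal E}]^2$ is the expectation, over $\mathcal E\cap\mathcal E'$, of
\[
\mathcal K(U-U')-\mathcal K(V-U')-\mathcal K(U-V')+\mathcal K(V-V').
\]
The Hessian of $\mathcal K$ at $z$ has operator norm at most $C\xi^2e^{-\xi^2|z|^2/4}$. The second difference above involves it only at points within $2/|\xi|$ of $U-U'$, and is therefore at most $C\xi^2|Y||Y'|e^{-\xi^2|U-U'|^2/8}$. We use $2|Y||Y'|\le|Y|^2+|Y'|^2$, the bounds \eqref{eq:gauss}, and $\Prob(\mathcal E^c)\le\xi^2\eps^2$ to get
\begin{equation}\label{eq:small}
[\mu_U^{\mathcal E}-\mu_V^{\mathcal E}]^2+[\mu_U^{\mathcal E^c}]^2\le C\xi^2\eps^2W_4(\xi).
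\end{equation}
If $V$ satisfies \eqref{eq:ball}, the same bound holds for $[\mu_V^{\mathcal E^c}]^2$. Since $\xi^2W_4$ is integrable, Plancherel's theorem then proves the last claim of the theorem.

\emph{Large errors.} For a general $V$, split $\mathcal E^c$ into the events $\mathcal E_\lambda=\mathcal E^c\cap\{\lambda/2<|Y|\le\lambda\}$, $\lambda\in2^{\mathbb Z}$. Only $\lambda>1/|\xi|$ can contribute, and $\Prob(\mathcal E_\lambda)\le4\eps^2/\lambda^2$. On $\mathcal E_\lambda\cap\mathcal E'_\lambda$,
\[
\mathcal K(V-V')\le e^{-|V-V'|^2/(2\lambda^2)}\le Ce^{-|U-U'|^2/(4\lambda^2)} .
\]
By \eqref{eq:gauss}, $[\mu_V^{\mathcal E_\lambda}]^2\le C\Prob(\mathcal E_\lambda)\lambda^4$. Also $[\mu_V^{\mathcal E_\lambda}]\le\Prob(\mathcal E_\lambda)$, since $\mathcal K\le1$. Hence
\[
[\mu_V^{\mathcal E^c}]\le C\sum_{\lambda\in2^{\mathbb Z}}\min\{\eps\lambda,\ \eps^2\lambda^{-2}\}\le C\eps^{4/3}.
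\]
Together with \eqref{eq:small}, this gives $[\mu_U-\mu_V]^2\le C(\xi^2\eps^2W_4(\xi)+\eps^{8/3})$.

\emph{Smoothing.} Let $\chi_U$ and $\chi_V$ be the characteristic functions of $w\cdot U$ and $w\cdot V$. The Fourier transform of the error is $(1-e^{-b^2\xi^2/2})\chi_U+e^{-b^2\xi^2/2}(\chi_U-\chi_V)$. By Plancherel's theorem, the mean squared $L^2$ error is at most
\[
C\int_\R\Big(\min\{1,b^4\xi^4\}W_4(\xi)+\xi^2\eps^2W_4(\xi)+e^{-b^2\xi^2}\eps^{8/3}\Big)d\xi\le C\big(b^3+\eps^2+\eps^{8/3}b^{-1}\big).
\]
For $b=\eps^{2/3}$, all three terms equal $\eps^2$. \qed

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

The set is open by its definition. Polynomials are dense in $C^r_\mix$, because tensor-product Bernstein polynomials converge together with all the derivatives in the norm. Let $P$ be a polynomial. By Sard's theorem, for almost every $\theta$ the function $f_0=P+\theta\cdot\alpha$ has the following property: zero is a regular value of each $\partial_if_0$, and of each pair $(\partial_if_0,\partial_jf_0)$ with $i\ne j$. It is enough to prove \eqref{eq:H} uniformly near such an $f_0$. Note that $\|\cdot\|_\mix$ dominates the $C^2$ norm.

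Fix $i\ne j$ and $x\in\Omega$, and let $Z$ be the set of $p\in\{i,j\}$ with $\partial_pf_0(x)=0$. If $Z$ is nonempty, there are $|Z|$ coordinates with respect to which the Jacobian matrix of $(\partial_pf_0)_{p\in Z}$ at $x$ is invertible. Take a small box $Q$ that is a neighborhood of $x$ in $\Omega$, and let $f$ be sufficiently close to $f_0$. The corresponding Jacobian matrix of $(\partial_pf)_{p\in Z}$ is then close to that invertible matrix throughout $Q$. On each slice of $Q$ in these coordinates, the map is therefore injective, with a determinant bounded away from zero. By a change of variables and Fubini's theorem,
\[
\vol\{\alpha\in Q:\ |\partial_pf|\le t_p\text{ for }p\in Z\}\le C\prod_{p\in Z}t_p .
\]
This bound is trivial if $Z$ is empty. For $p\in\{i,j\}\setminus Z$ we may assume that $|\partial_pf|\ge c_1>0$ on $Q$. The set in \eqref{eq:H} then misses $Q$ unless $t_p\ge c_1$. In all cases, its part in $Q$ has volume at most $Ct_it_j$. Finitely many such boxes cover $\Omega$, and there are finitely many pairs $i,j$. \qed

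\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof has five steps:
\begin{enumerate}
\item We bound the increments $\Delta_\ell f$ and their derivatives.
\item We join $S_nf$ to $f$ by a chain that adds one increment at a time.
\item For each link of the chain, we construct a vector field and apply Lemma~\ref{lem:stab}.
\item We optimize the field, and find that the costly links are those with a small $\sigma(\ell)$.
\item We sum the errors and count the points.
\end{enumerate}

\subsection*{Step 1}
By \eqref{eq:1d}, $\|(\Delta_lv)^{(i)}\|_\infty\le C2^{-(r-i)l}\|v\|_{C^r}$ for $i\le2$. A sampling operator in one variable commutes with derivatives in the other variables. Applying the bound to one variable at a time, we get
\begin{equation}\label{eq:inc}
\|\partial^\beta\Delta_\ell f\|_\infty\le C\,2^{\beta\cdot\ell-r|\ell|},\qquad\beta\in\{0,1,2\}^d .
\end{equation}
Thus $\sum_\ell\Delta_\ell f$ converges absolutely in $C^1(\Omega)$. Its partial sum over $\{0,\dots,l\}^d$ is $P_l^{\otimes d}f$. Expanding $(I-(I-P_l))^{\otimes d}$ and using \eqref{eq:1d} shows that this tends to $f$, and so the sum of the series is $f$.

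For $|\beta|\in\{1,2\}$ we have $2^{\beta\cdot\ell}\le\sum_p2^{|\beta|\ell_p}$, and $\sum_{|\ell|=t}2^{|\beta|(\ell_p-t)}\le2^{d-1}$ for each $p$. Therefore
\begin{equation}\label{eq:shell}
\sum_{|\ell|=t}\|\partial^\beta\Delta_\ell f\|_\infty\le C\,2^{-(r-|\beta|)t},\qquad|\beta|\in\{1,2\}.
\end{equation}

\subsection*{Step 2}
List the indices outside $I_n$ as $\ell^1,\ell^2,\dots$, with $|\ell^q|$ nondecreasing. Put $h_0=S_nf$ and $h_q=h_{q-1}+\Delta_{\ell^q}f$. Then $h_q\to f$ uniformly, and so by \eqref{eq:tv}
\begin{equation}\label{eq:chain}
D(f,S_nf)\le\sum_{q\ge1}D(h_{q-1},h_q).
\end{equation}
Fix $q$, and write $\ell=\ell^q$, $L=|\ell|\ge1$, $h=h_{q-1}\in C^2(\Omega)$, and $e=\Delta_\ell f$. Every increment in $f-h$ has total level at least $L$. Since $\ell\notin I_n$, we have $n<2L$, and so every increment in $h$ has total level at most $2L$. By \eqref{eq:shell} and $r\ge2$,
\begin{equation}\label{eq:h}
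\|\nabla(f-h)\|_\infty\le C2^{-(r-1)L}\le C\rho,\qquad\|\nabla^2h\|_\infty\le CL,\qquad\text{where }\rho:=2^{-rL/2}.
\end{equation}

\subsection*{Step 3}
Let $i,j\in J$ be distinct indices of the two smallest levels in $J$, with $a:=\ell_i\le b:=\ell_j$. Let $\hat e_i,\hat e_j$ be the corresponding unit vectors. For a parameter $0<\delta\le1$, define
\[
T:=\big((\partial_ih)^2+\delta^2(\partial_jh)^2+\rho^2\big)^{1/2},\qquad X:=\frac{\partial_ih\,\hat e_i+\delta^2\,\partial_jh\,\hat e_j}{T^2}.
\]
We have $|\partial_ih|\le T$, $\delta|\partial_jh|\le T$, and, by \eqref{eq:h}, $|\nabla T|\le CL$. Hence
\begin{equation}\label{eq:X}
1-X\cdot\nabla h=\frac{\rho^2}{T^2},\qquad|X_i|\le\frac1T,\qquad|X_j|\le\frac\delta T,\qquad|\nabla X|\le\frac{CL}{T^2}.
\end{equation}

Let $t\ge\rho$. By \eqref{eq:h}, at a point where $T\le t$ we have $|\partial_if|\le Ct$ and $|\partial_jf|\le\min\{Ct/\delta,M\}$. Condition \eqref{eq:H} then gives
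\[
\vol\{T\le t\}\le C\min\{t^2/\delta,\ t,\ 1\}.
\]
Since $T\ge\rho$, it follows that
\begin{align*}
\int_\Omega T^{-2}&=2\int_\rho^\infty t^{-3}\vol\{T\le t\}\,dt\le C\big(\delta^{-1}\log(1/\rho)+1\big)\le C\delta^{-1}L,\\
\int_\Omega T^{-1}&=\int_\rho^\infty t^{-2}\vol\{T\le t\}\,dt\le C\Big(\int_0^\delta\frac{dt}{\delta}+\int_\delta^1\frac{dt}t+1\Big)\le C\big(1+\log(1/\delta)\big).
\end{align*}
By \eqref{eq:inc} and \eqref{eq:X}, $\|e\|_\infty\le C2^{-rL}$ and $|X\cdot\nabla e|\le C2^{-rL}(2^a+\delta2^b)/T$. Because $\rho^2=2^{-rL}$, Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:link0}
D(h,h+e)\le C\,2^{-rL}\Big[(2^a+\delta2^b)\big(1+\log(1/\delta)\big)+L^2\delta^{-1}\Big].
\end{equation}

\subsection*{Step 4}
If $a\ge b/2$, take $\delta=2^{a-b}$. Then $\delta2^b=2^a$ and $\delta^{-1}\le2^{b/2}$. Otherwise take $\delta=2^{-b/2}$. Then $2^a\le\delta2^b=\delta^{-1}=2^{b/2}$ and $\log(1/\delta)\le L$. In both cases \eqref{eq:link0} gives
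\begin{equation}\label{eq:link1}
D(h,h+e)\le C\,2^{-rL}\Big[2^a(1+b-a)+L^22^{b/2}\Big].
\end{equation}
Write $\sigma=\sigma(\ell)=L-ka$. Since $L\ge a+(k-1)b$, we have $b-a\le\sigma$ and $b\le L/(k-1)$. The first term in the brackets is thus at most
\[
2^{(L-\sigma)/k}(1+\sigma)\le C\,2^{L/k-\sigma/(5k)}.
\]
For the second term, $k\ge3$ implies $b/2\le3L/(4k)$. Since $\sigma\le L$,
\[
L^22^{b/2}\le C\,2^{4L/(5k)}\le C\,2^{L/k-\sigma/(5k)}.
\]
We conclude that
\begin{equation}\label{eq:link2}
D(h,h+e)\le C\,2^{-(r-1/k)|\ell|}\,2^{-\sigma(\ell)/(5k)}.
\end{equation}

\subsection*{Step 5}
Let $\lambda=1/(10kr)$, and let $\mathbf 1_J$ be the indicator vector of $J$. Every index can be written uniquely as $\ell=a\mathbf 1_J+\ell'$, where $a\in\mathbb N_0$, $\ell'\in\mathbb N_0^d$, and $\min_{j\in J}\ell'_j=0$. Then $\sigma(\ell)=|\ell'|$ and $|\ell|=ka+|\ell'|$. Moreover, $\ell\in I_n$ if and only if $|\ell|\le n-\lambda|\ell'|$. We first sum the geometric series in $a$. By \eqref{eq:chain} and \eqref{eq:link2},
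\[
D(f,S_nf)\le C\sum_{\ell'}2^{-(r-1/k)(n-\lambda|\ell'|)}2^{-|\ell'|/(5k)}\le C\,2^{-(r-1/k)n}\sum_{\ell'}2^{-|\ell'|/(10k)}\le C\,2^{-(r-1/k)n}.
\]
The operator $\Delta_\ell$ uses at most $C2^{|\ell|}$ points, and so in the same way
\[
N\le C\sum_{\ell\in I_n}2^{|\ell|}\le C\sum_{\ell'}2^{n-\lambda|\ell'|}\le C2^n .
\]
These two bounds prove the theorem. \qed

\medskip
To prove Remark~\ref{rem:classical}, note that the argument up to \eqref{eq:link1} applies without change to the index set $\{|\ell|\le n\}$ and to any $k\ge2$. Both $a$ and $b/2$ are at most $L/k$, and so each link costs at most $CL^22^{-(r-1/k)L}$. There are $O(L^{d-1})$ indices of total level $L$, and summing over $L>n$ gives the claim.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $A=\max c\ge1$. Fix $\psi\in C_c^\infty((0,1)^k)$ with $0\le\psi\le1$ and $\int_{[0,1]^k}(1-\psi)\le1/(4A)$. Let $n=\lceil(4AN)^{1/k}\rceil$, and divide $\Omega$ into $n^k$ equal boxes $Q$ by cutting each coordinate in $J$ into $n$ parts. Let $\psi_Q$ be the rescaled copy of $\psi$ on $Q$, which is constant in the other coordinates.

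Run the algorithm on $f_0$, and let $\mathcal Q$ be the set of boxes for which $\psi_Q$ vanishes at all the evaluation points. At most $N$ boxes are excluded, and so
\begin{equation}\label{eq:mass}
\E\sum_{Q\in\mathcal Q}\psi_Q\ge1-\frac14-ANn^{-k}\ge\frac12 .
\end{equation}
Let $y_Q$ be the value of $f_0$ at the center of $Q$. Since $f_0$ is Lipschitz and depends only on the coordinates in $J$, there is $\Lambda\ge1$, independent of $n$, such that $|f_0-y_Q|\le\Lambda/n$ on $Q$. Put $\xi=n/(2\Lambda)$, $\eps=c_1\tau n^{-rk}$, and
\[
u_1=\eps\sum_{Q\in\mathcal Q}\cos(\xi y_Q)\psi_Q,\qquad u_2=\eps\sum_{Q\in\mathcal Q}\sin(\xi y_Q)\psi_Q .
\]
The supports of the $\psi_Q$ are disjoint, and $\|\psi_Q\|_\mix\le Cn^{rk}$. We can therefore fix $c_1>0$, independently of $n$ and $\tau$, so that $\|u_1\|_\mix,\|u_2\|_\mix\le\tau$ and $\xi\eps\le\frac18$.

In \eqref{eq:tv}, test $f_0+u_1$ with $\varphi(y)=\sin\xi y$, and test $f_0+u_2$ with $\varphi(y)=-\cos\xi y$. By Taylor's formula and \eqref{eq:mass},
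\begin{align*}
D(f_0,f_0+u_1)+D(f_0,f_0+u_2)&\ge\xi\,\E\big[u_1\cos\xi f_0+u_2\sin\xi f_0\big]-\xi^2\eps^2\\
&=\xi\eps\,\E\sum_{Q\in\mathcal Q}\psi_Q\cos\xi(f_0-y_Q)-\xi^2\eps^2\\
&\ge\xi\eps\Big(\frac12\cos\frac12-\frac18\Big)\ge\frac{\xi\eps}4 .
\end{align*}
One of the two distances is thus at least $\xi\eps/8$. The functions $u_1$ and $u_2$ vanish at all the evaluation points, and so the algorithm returns the same measure for $f_0$, $f_0+u_1$, and $f_0+u_2$. For one of these three functions, its error is at least
\[
\frac{\xi\eps}{16}=\frac{c_1\tau}{32\Lambda}\,n^{1-rk}\ge c_0\,\tau\,N^{-r+1/k}.
\]
This proves the theorem. \qed

\end{document}
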